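\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\title{Sharp Lower Bounds for the Restricted Isometry Property\\ above Polylogarithmic Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the least number of rows of a matrix with $n$ columns that has the Restricted Isometry Property (RIP) of order $k$ with constant $\delta$. For $k=2$ this is the problem of incoherent matrices, where algebraic constructions can beat random ones and the answer is unknown in general. We show that nothing beats a random matrix asymptotically once $k$ is moderately large. Our results are the following.
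\begin{enumerate}
\item For fixed $\delta\in(0,1)$, if $n/k\to\infty$ and $k\ge \ln^{15}(n/k)$, the least number of rows is $(2+o(1))\,k\ln(n/k)/\psi(\delta)$ over $\R$, and half of this over $\CC$. Here $\psi(\delta)=\delta^2/2+O(\delta^4)$ is an explicit function. Thus Gaussian matrices are optimal, including the leading constant.
\item For all $\delta\le 1/2$ and $k\ge\max\{2,\ln(1/\delta)\}$, it is $\Theta(\min\{n,\delta^{-2}k\ln(en/k)\})$. We also find the order for smaller $k$ when $n$ is polynomial in $1/\delta$.
\item For $n,k$ as in the first item and fixed $\eps\in(0,1)$, a deterministic $(1+\eps)$-approximate $\ell_1/\ell_1$ scheme needs $(2-o(1))\,\eps^{-2}k\ln(n/k)$ real measurements, provided that its matrix is bounded on sparse vectors and it tolerates measurement noise. This is tight up to an absolute constant.
\end{enumerate}
The lower bounds hold for arbitrary matrices, and so for every choice of Fourier samples and weights.
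\end{abstract}

\section{Introduction}

A deterministic compressed sensing scheme uses one measurement matrix for all signals. Two properties of that matrix underlie most recovery guarantees. \emph{Incoherence} asks that any two columns be nearly orthonormal. The \emph{Restricted Isometry Property} of Cand\`es and Tao~\cite{CT} asks the same of any $k$ columns. Random matrices have both properties with few rows. A designer, however, may pick any matrix at all, and would like to know how much this freedom is worth.

Li and Nakos~\cite{LN} met this issue in their work on the deterministic Sparse Fourier Transform. They select $O(\delta^{-2}\log n)$ rows of the DFT matrix that form a $\delta$-incoherent matrix, which matches the random construction. The lower bound available to them, due to Alon~\cite{Alon}, is smaller by a factor $\log(1/\delta)$. That factor cannot be removed in general. When $n$ is polynomial in $1/\delta$, polynomials over finite fields give $O(\delta^{-2})$ rows~\cite{DeVore}, so random matrices are \emph{not} optimal incoherent matrices. It is then natural to suspect that they are not optimal restricted isometries either.

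\begin{question}\label{q}
What is the least number of rows of an RIP matrix of order $k$ with constant $\delta$? Can a designed matrix use fewer rows than a random one?
\end{question}

\paragraph{Previous work on upper bounds.}
A Gaussian matrix with $O(\delta^{-2}k\log(en/k))$ rows has the RIP~\cite{CT,BDDW}. The constants for the Gaussian ensemble were studied by Blanchard, Cartis and Tanner~\cite{BCT}. For fixed $\delta$, Burstein, Iosevich and Krause~\cite{BIK} recently showed that $O(k\log k\log(en/k))$ random rows of the DFT suffice. Explicit constructions need many more rows, see~\cite{KM}.

\paragraph{Previous work on lower bounds.}
A volume argument gives $\Omega(k\log(n/k))$ rows~\cite{GG,FPRU}. The argument of Welch~\cite{Welch} gives $\Omega(\min\{n,k/\delta^2\})$ rows~\cite[Chapter 6]{FR}. Nelson, Nguyen and Woodruff~\cite{NNW} proved a bound of $\Omega(k/\eps^2+k\log(\eps n/k)/\eps)$ for deterministic $(1+\eps)$-approximate $\ell_1/\ell_1$ recovery, against an upper bound of $O(\eps^{-2}k\log(n/k))$. Their bound carries over to the RIP with $\eps=O(\delta)$, and it is the strongest general one that we know of. For large $k$ it leaves a gap of about $\min\{1/\delta,\log(n/k)\}$.

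For the related Johnson--Lindenstrauss lemma, the optimal order is known~\cite{LarsenNelson}, and so is the optimal constant in its distributional form~\cite{BGK}. These results concern other sets of vectors, or a random matrix acting on one vector, and do not answer Question~\ref{q}.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
 & Number of rows & Range\\ \hline
\cite{CT,BDDW} & $O(\delta^{-2}k\ln(en/k))$ & all $k$\\ \hline
\cite{Alon} & $\Omega(\delta^{-2}\ln n/\ln(1/\delta))$ & $k=2$\\ \hline
\cite{NNW} & $\Omega(\delta^{-2}k+\delta^{-1}k\ln(\delta n/k))$ & small $\delta$\\ \hline
Theorem~\ref{thm:sharp} & $(2+o(1))\,k\ln(n/k)/\psi(\delta)$ & $\delta$ fixed, $n/k\to\infty$, $k\ge\ln^{15}(n/k)$\\ \hline
Theorem~\ref{thm:order} & $\Omega(\delta^{-2}k\ln(en/k))$ & $\delta\le1/2$, $k\ge\max\{2,\ln(1/\delta)\}$\\ \hline
\end{tabular}
\caption{Bounds for real RIP matrices, as long as they are below a small multiple of $n$.}
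\end{table}

\paragraph{Our Contribution.}
We answer Question~\ref{q} up to a factor $1+o(1)$ when $\delta$ is fixed, $n/k$ is large and $k$ is at least polylogarithmic in $n/k$. We answer it up to a constant factor whenever $\delta\le1/2$ and $k\ge\ln(1/\delta)$. In both ranges the Gaussian matrix is optimal. The main tool is a procedure which, given any matrix that is bounded on sparse vectors, builds sparse vectors that are distorted as much as the union bound predicts for a Gaussian matrix. The same procedure closes the gap of~\cite{NNW} for noise-tolerant schemes in the first range. The gap for $k=2$ remains open.

\section{Technical Results}

\subsection{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. The columns of $A$ are $a_1,\dots,a_n$, and $e_1,\dots,e_n$ is the standard basis. The vector $x_{-k}$ is $x$ with its $k$ largest coordinates in magnitude set to zero. Throughout,
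\[
L=\ln(n/k),\qquad \Lambda(g)=g-1-\ln g\quad(g>0).
\]

\begin{definition}
Let $\F\in\{\R,\CC\}$. A matrix $A\in\F^{m\times n}$ is \emph{$(k,\delta)$-RIP} if
$(1-\delta)\|x\|^2\le\|Ax\|^2\le(1+\delta)\|x\|^2$ for every $k$-sparse $x\in\F^n$. The least $m$ for which such a matrix exists is $m_\F(n,k,\delta)$. A matrix, or the family of its columns, is \emph{$(k,\beta)$-bounded} if $\|Ax\|^2\le\beta\|x\|^2$ for every $k$-sparse $x$.
\end{definition}

Stacking the real and imaginary parts of a complex $m\times n$ matrix gives a real $2m\times n$ matrix with the same $\|Ax\|$ for all real $x$. We therefore prove lower bounds over $\R$ only, and write $d$ for the number of real rows.

For $\delta\in(0,1)$ put
\[
\alpha=\frac1{2\delta}\ln\frac{1+\delta}{1-\delta},\qquad g_\pm=\alpha(1\pm\delta),\qquad
\psi(\delta)=\Lambda(\alpha)-\tfrac12\ln(1-\delta^2).
\]
A direct calculation gives $\Lambda(g_-)=\Lambda(g_+)=\psi(\delta)$. Since $\Lambda$ decreases on $(0,1]$ and increases on $[1,\infty)$, we have $g_-<1<g_+$.

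\subsection{Our results}

\begin{theorem}[Sharp threshold, Section~\ref{sec:sharp}]\label{thm:sharp}
Fix $\delta\in(0,1)$. If $L\to\infty$ and $k\ge L^{15}$, then
\[
m_\R(n,k,\delta)=(2+o(1))\frac{kL}{\psi(\delta)},\qquad
m_\CC(n,k,\delta)=(1+o(1))\frac{kL}{\psi(\delta)}.
\]
Both values are attained by suitably scaled Gaussian matrices.
\end{theorem}

The hypothesis covers $k=n^{a}$ for every fixed $a\in(0,1)$. The next result gives up the constant and is uniform in all three parameters.

\begin{theorem}[Uniform lower bound, Section~\ref{sec:order}]\label{thm:order}
There is an absolute constant $c>0$ such that for all $2\le k\le n$ and $0<\delta\le1/2$,
\[
m_\F(n,k,\delta)\ge c\,\min\left\{n,\ \frac{k\ln(en/k)}{\delta^2}\cdot\min\Big\{1,\frac{k}{\ln(1/\delta)}\Big\}\right\}.
\]
\end{theorem}

Our last result is about recovery, and places no restriction on how the decoder works.

\begin{theorem}[Noise-tolerant recovery, Section~\ref{sec:sharp}]\label{thm:recovery}
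Fix $\eps\in(0,1)$ and $\beta,D>0$, and let $L\to\infty$ with $k\ge L^{15}$. Let $A\in\R^{m\times n}$ be $(k,\beta)$-bounded. Suppose that a decoder maps pairs $(y,\Delta)$ to vectors $x'$ so that, for every $x\in\R^n$ with $\|y-Ax\|\le\Delta$,
\begin{equation}\label{eq:l1l1}
\|x-x'\|_1\le(1+\eps)\|x_{-k}\|_1+D\sqrt k\,\Delta .
\end{equation}
Then $m\ge(2-o(1))\,\eps^{-2}kL$.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:recovery} is tight up to a constant factor, for suitable absolute $\beta$ and $D$. Take $s=\lceil C_0k/\eps^2\rceil$ and a $(2s,1/2)$-RIP matrix with $O(\eps^{-2}kL)$ rows. By~\cite[Theorem 6.12]{FR}, $\ell_1$ minimization returns $x^\#$ with $\|x-x^\#\|=O(\|x_{-s}\|_1/\sqrt s+\Delta)$. Keeping the $k$ largest coordinates of $x^\#$ gives $x'$ with $\|x-x'\|_1\le\|x_{-k}\|_1+2\sqrt{2k}\,\|x-x^\#\|$. This is \eqref{eq:l1l1} when $C_0$ is large.
\end{remark}

\subsection{Comparing incoherent matrices with random matrices}

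There are two standard ways to obtain a $(k,\delta)$-RIP matrix. One is to draw it at random. The other is to take unit columns with inner products at most $\delta/k$ in magnitude and apply Gershgorin's theorem. When $n$ is polynomial in $1/\delta$, one of the two is always optimal in order.

\begin{corollary}
Let $2\le k\le n$ and $0<\delta\le1/2$.
\begin{enumerate}[label=(\roman*),noitemsep]
\item If $k\ge\ln(1/\delta)$, then $m_\F(n,k,\delta)=\Theta(\min\{n,\delta^{-2}k\ln(en/k)\})$.
\item If $k<\ln(1/\delta)$ and $n\le\delta^{-r}$ for an integer $r\ge1$, then $m_\F(n,k,\delta)=\Theta_r(\min\{n,\delta^{-2}k^2\})$.
\end{enumerate}
\end{corollary}
\begin{proof}
The identity matrix has $n$ rows. Part (i) then follows from Theorem~\ref{thm:order} and the Gaussian bound. For (ii), take a prime $q\in[rk/\delta,2rk/\delta]$. DeVore~\cite{DeVore} gives $q^{r+1}\ge n$ unit vectors in $\R^{q^2}$ with inner products in $[0,r/q]$, which proves the upper bound. If $n\ge1/\delta$, then $\ln(en/k)\ge\frac12\ln(1/\delta)$ and Theorem~\ref{thm:order} gives the lower bound. If $n<1/\delta$, the minimum in that theorem equals $n$.
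\end{proof}

\section{Overview}

\paragraph{The sharp threshold (Theorems~\ref{thm:sharp} and~\ref{thm:recovery}).}
A Gaussian matrix with $d$ rows multiplies the squared length of a fixed vector by about $g$ with probability roughly $e^{-d\Lambda(g)/2}$, and there are about $e^{kL}$ supports. We must show that \emph{every} matrix has a $k$-sparse vector that is distorted by $g$, up to a common scale, whenever $d\Lambda(g)/2<kL$.

We pick signed columns in $T$ stages, taking $k_t$ random columns in stage $t$. Their normalized sum is a mean plus a fluctuation $\xi_t$, and the fluctuations of different stages are nearly orthogonal and of equal length. We reweight the columns so that the mean in stage $t$ is a prescribed combination $\sum_{s<t}C_{ts}\xi_s$ of the earlier fluctuations. This costs relative entropy $d\|C_t\|^2/(2k_t)$, and we can afford $L$. So $d\|C\|_F^2/(2L)$ columns suffice to realize the Gram matrix $(I+C)(I+C)^\top$. The cheapest such Gram matrix with an eigenvalue $g$ has $\|C\|_F^2\to\Lambda(g)$ as $T\to\infty$, which is exactly the Gaussian rate.

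The danger is that reweighting an arbitrary family of columns changes its covariance, and with it the effect of later steps. The upper half of the RIP prevents this. It bounds the third moments of every spread-out distribution on the columns, and these third moments control how fast the covariance moves.

The reweighting is a discrete form of Eldan's stochastic localization~\cite{Eldan,CE}. Building an extremal vector in increments is familiar for random instances, as in the work of Gamarnik and Li~\cite{GL} and Subag~\cite{Subag}. In our setting the matrix is arbitrary, and all the randomness comes from the procedure.

\paragraph{The uniform bound (Theorem~\ref{thm:order}).}
Two stages are enough here. Entrywise powers of the Gram matrix, as in~\cite{Welch,Alon}, give lower bounds on the moments of the inner products. A change of measure then shows that a random signed sum of $k/2$ columns has a large inner product with $k/2$ columns. This resembles the discrepancy argument of Erd\H{o}s and Spencer~\cite{ES}. Alon's argument must get the whole factor $\ln n$ from one high moment. We share it among $k/2$ summands, so lower moments suffice.

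\section{Technical Toolkit}

\subsection{Spread measures}

\begin{lemma}\label{lem:spread}
Let $v_1,\dots,v_n$ be a $(k,B)$-bounded family in a Euclidean space, and let $w$ be a vector.
\begin{enumerate}[label=(\alph*),noitemsep]
\item Fewer than $k$ indices $j$ have $|\ip w{v_j}|>\sqrt{B/k}\,\|w\|$, and the sum of $\ip w{v_j}^2$ over these indices is at most $B\|w\|^2$.
\item If $N\ge k$, $0\le\nu_j\le1/N$ and $\sum_j\nu_j\le2$, then
\[
\sum_j\nu_j\ip w{v_j}^2\le\frac{3B}{k}\|w\|^2,\qquad
\sum_j\nu_j|\ip w{v_j}|^3\le B^{3/2}\Big(\frac2{k^{3/2}}+\frac1N\Big)\|w\|^3 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
A matrix and its transpose have the same norm, so $\sum_{j\in S}\ip w{v_j}^2\le B\|w\|^2$ whenever $|S|\le k$. This gives (a). For (b), use $\nu_j\le1/N$ on the indices in (a), and $\sum_j\nu_j\le2$ on the others.
\end{proof}

We apply this to the columns of a real $(k,\beta)$-bounded matrix and also to
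\begin{equation}\label{eq:v}
v_j=(k^{-1/2},\,a_ja_j^\top)\in\R\oplus\R^{d\times d},\qquad \ip{v_i}{v_j}=\tfrac1k+\ip{a_i}{a_j}^2 .
\end{equation}
This family is $(k,1+\beta^2)$-bounded. Indeed, if $G\preceq\beta I$ is the Gram matrix of $k$ columns, then its entrywise square satisfies $G\circ G\preceq\beta\,(I\circ G)\preceq\beta^2I$ by the Schur product theorem.

\subsection{A balanced set of columns}

The next lemma is a variant of the Kiefer--Wolfowitz theorem~\cite{KW} in which the design is uniform on a large set.

\begin{lemma}\label{lem:balanced}
Let $a_1,\dots,a_n\in\R^d$ with $\|a_j\|^2\le\beta$, let $\eta>0$ and $\lambda=\eta/d$. There is a set $J$ of at least $(1+\beta/\eta)^{-1/\eta}n$ indices such that, with $K=\frac1{|J|}\sum_{j\in J}a_ja_j^\top$ and $R=(K+\lambda I)^{-1}$,
\[
a_j^\top Ra_j\le(1+\eta)d\qquad\text{for all }j\in J .
\]
\end{lemma}
\begin{proof}
Start with all indices, and delete a violating index as long as there is one. A singleton has no violating index, so $J$ stays nonempty. Deleting $j$ adds $(K-a_ja_j^\top)/(|J|-1)$ to $K$. By concavity, $\ln\det(K+\lambda I)$ changes by at most
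\[
\frac{\tr(RK)-a_j^\top Ra_j}{|J|-1}\le-\frac{\eta d}{|J|-1}.
\]
This potential always lies between $d\ln\lambda$ and $d\ln(\lambda+\beta/d)$. Summing over the deletions gives $\eta d\ln(n/|J|)\le d\ln(1+\beta/\eta)$ for the final $J$.
\end{proof}

\subsection{Triangular matrices}

The following is a special case of a theorem of Horn~\cite{Horn}. We give a direct proof.

\begin{lemma}\label{lem:tri}
For every $g>0$ and $h>\Lambda(g)$ there are an integer $T$, a strictly lower triangular $C\in\R^{T\times T}$ and a unit vector $x\in\R^T$ with $\|(I+C)^\top x\|^2=g$ and $\|C\|_F^2<h$.
\end{lemma}
\begin{proof}
For $g=1$ take $C=0$. Otherwise let $T\ge2$ and
\[
b=g^{-1/(T-1)},\qquad x_t^2=\frac{b^{-t}-b^{-(t-1)}}{b^{-T}-1},\qquad \Gamma=b\big(I+(b^{-T}-1)xx^\top\big).
\]
Then $\|x\|=1$, $\Gamma x=gx$, and the other eigenvalues of $\Gamma$ equal $b$. The leading $t\times t$ minor of $\Gamma$ is $b^t(1+(b^{-t}-1))=1$. So the Cholesky factor of $\Gamma$ has unit diagonal, that is, $\Gamma=(I+C)(I+C)^\top$ with $C$ strictly lower triangular. Finally, $\|C\|_F^2=\tr\Gamma-T=g-1+(T-1)(b-1)$, which tends to $\Lambda(g)$ as $T\to\infty$.
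\end{proof}

\section{Steering Sums of Columns}\label{sec:steer}

\begin{lemma}[Main lemma]\label{lem:main}
Fix $\rho,\beta>0$, $\eta\in(0,1/12]$, a strictly lower triangular $C\in\R^{T\times T}$ with rows $C_t$, and numbers $r_t>0$ with
\begin{equation}\label{eq:r}
r_t\ge(1+10\eta)\,\rho\,\|C_t\|^2/2 .
\end{equation}
Let $L\to\infty$, $k\ge L^{15}$ and $k_t=\lceil r_tk\rceil$. Let $A\in\R^{d\times n}$ be $(k,\beta)$-bounded, with $d\le\rho kL$. Then there are a number $c_A\in[\min_j\|a_j\|^2,\max_j\|a_j\|^2]$, depending only on $A$ and $\eta$, and vectors $u_t,w_t\in\R^n$ for $1\le t\le T$, such that:
\begin{enumerate}[label=(\roman*),noitemsep]
\item $u_t$ is $k_t$-sparse, $\|u_t\|_1\ge(1-o(1))\sqrt{k_t}$, and $\ip{u_s}{u_t}=\mathbf 1_{s=t}+o(1)$;
\item $w_1=0$, $\|w_t\|_1\le\sqrt{k_t}$, and $\|w_t\|_\infty=o(k^{-1/2})$;
\item the vectors $\xi_t=A(u_t-w_t)$ satisfy $\ip{\xi_s}{\xi_t}=c_A\mathbf 1_{s=t}+o(1)$;
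\item $Aw_t=\sum_{s<t}C_{ts}\xi_s+\zeta_t$, where $\sum_t\|\zeta_t\|^2\le2\eta\|C\|_F^2+o(1)$.
\end{enumerate}
\end{lemma}

In this section the $O(\cdot)$ and $o(\cdot)$ terms may depend on the fixed quantities, and are uniform in $A$, $d$ and $k$.

\subsection{The process}

Take $J,K,R,\lambda$ from Lemma~\ref{lem:balanced} and put $c_A=\tr K$. Note that $\|R\|\le d/\eta=O(kL)$. Let $\Omega=J\times\{\pm1\}$ be the set of signed columns, with uniform distribution $\pi$. For $\omega=(j,\sigma)$ write $a_\omega=\sigma a_j$, $e_\omega=\sigma e_j$ and $v_\omega=v_j$, with $v_j$ as in \eqref{eq:v}. For a measure $\nu$ on $\Omega$ let
\[
Z(\nu)=\sum_\omega\nu(\omega),\qquad \mu(\nu)=\sum_\omega\nu(\omega)a_\omega,\qquad K(\nu)=\sum_\omega\nu(\omega)a_\omega a_\omega^\top,
\]
and $V(\nu)=\sum_\omega\nu(\omega)v_\omega=(Z(\nu)/\sqrt k,\,K(\nu))$. Thus $\mu(\pi)=0$ and $K(\pi)=K$. For $t<q$ and $h,\omega\in\Omega$ define
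\[
\theta_{qt}=\frac{C_{qt}}{\sqrt{k_qk_t}},\qquad M=\frac{\beta d}{\eta\sqrt k},\qquad
f_h(\omega)=\ip{Ra_h}{a_\omega}\cdot\mathbf 1\big[|\ip{Ra_h}{a_\omega}|\le M\big].
\]
We have $\theta_{qt}=O(1/k)$ and $\sum_{t<q}k_t\theta_{qt}^2=\|C_q\|^2/k_q$.

The process maintains measures $\nu_1,\dots,\nu_T$, all initially equal to $\pi$. For $t=1,\dots,T$, stage $t$ is as follows.

\begin{enumerate}
\item Set $P_t=\nu_t/Z(\nu_t)$, $K_t=K(P_t)$ and $\mu_t=\mu(P_t)$.
\item Repeat the following $k_t$ times.
\begin{enumerate}
\item For each $q>t$, call $\omega$ \emph{active for $q$} if
\begin{equation}\label{eq:active}
\nu_q(\omega)\le e^{(1-2\eta)L}\pi(\omega)\qquad\text{and}\qquad a_\omega^\top RK_tRa_\omega\le(1+2\eta)d .
\end{equation}
\item Draw a fresh $h\sim P_t$. For each $q>t$ and each $\omega$ active for $q$, multiply $\nu_q(\omega)$ by
\[
1+\theta_{qt}\big(f_h(\omega)-\E_hf_h(\omega)\big).
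\]
\item \emph{Abort} if $\|V(\nu_q)-V(\pi)\|^2>1/(kL^5)$ for some $q$.
\end{enumerate}
\end{enumerate}

Here $\E_h$ is the expectation over the current draw, given the past. After an abort the measures are frozen, and all increments attached to later draws are zero. Every $\nu_q(\omega)$ is then a martingale. The total number of draws is $O(k)$.

We record what holds up to an abort. Each multiplier is $1+O(M/k)=1+O(L/\sqrt k)=1+o(1)$. So the weights stay positive and $\nu_q\le2e^{(1-2\eta)L}\pi$. Also $|Z(\nu_q)-1|\le L^{-5/2}$. Put
\[
N=ke^{\eta L}.
\]
Since $|J|=\Omega(ke^L)$, for large $L$ each of $\pi$, $\nu_q$ and $P_t$ gives mass at most $1/N$ to each pair $\{(j,1),(j,-1)\}$, and has total mass at most $2$. Hence Lemma~\ref{lem:spread}(b) applies to these measures and to their restrictions. Any such measure $\nu$ satisfies
\begin{equation}\label{eq:op}
\|K(\nu)\|\le3\beta/k,\qquad \|K(\nu)\|_F^2\le\|K(\nu)\|\tr K(\nu)\le3\beta^2Z(\nu)/k .
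\end{equation}
Together with the abort rule, this gives
\begin{equation}\label{eq:Kt}
\|K_t-K\|_F^2=O\Big(\frac1{kL^5}\Big),\qquad \sqrt d\,\|K_t-K\|_F=o(1),\qquad \|RK_tR\|=O(kL^2).
\end{equation}

We also bound the effect of the truncation in $f_h$. Let $\nu$ be the restriction of $\nu_q$ to its active points. Since $M\ge\sqrt{\beta/k}\,\|Ra_h\|$, Lemma~\ref{lem:spread}(a) shows that fewer than $k$ columns are truncated, and that their values $\ip{Ra_h}{a_j}$ form a vector of length $O(kL)$. Each column has mass at most $1/N$, and the families $(a_j)$ and $(v_j)$ are both $(k,O(1))$-bounded. Therefore, for $b_\omega=a_\omega$ and for $b_\omega=v_\omega$,
\begin{equation}\label{eq:trunc}
\Big\|\sum_\omega\nu(\omega)\big(f_h(\omega)-\ip{Ra_h}{a_\omega}\big)b_\omega\Big\|=O(kL/N).
\end{equation}

\subsection{The covariance barely moves}

\begin{lemma}\label{lem:abort}
The process aborts with probability $o(1)$.
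\end{lemma}
\begin{proof}
Consider a draw in stage $t$ and an index $q>t$, and let $\nu$ be the active part of $\nu_q$. The increment of $V(\nu_q)$ is $\theta_{qt}(U_h-\E_hU_h)$, where $U_h=\sum_\omega\nu(\omega)f_h(\omega)v_\omega$. Let $U_h^0$ be the same sum without truncation. Then
\[
\E_h\|U_h^0\|^2=\sum_{\omega,\omega'}\nu(\omega)\nu(\omega')\Big(\frac1k+\ip{a_\omega}{a_{\omega'}}^2\Big)\ip{RK_tRa_\omega}{a_{\omega'}} .
\]
Fix $\omega$ and put $w=RK_tRa_\omega$, so that $\|w\|=O(kL^2)$ by \eqref{eq:Kt}. Lemma~\ref{lem:spread}(b), with the Cauchy--Schwarz and H\"older inequalities respectively, gives
\[
\sum_{\omega'}\nu(\omega')|\ip w{a_{\omega'}}|=O(k^{-1/2})\|w\|,\qquad
\sum_{\omega'}\nu(\omega')\ip{a_\omega}{a_{\omega'}}^2|\ip w{a_{\omega'}}|=O(k^{-3/2}+N^{-1})\|w\|.
\]
Using \eqref{eq:trunc} and $N\ge k$, we obtain $\E_h\|U_h\|^2=O(kL^2(k^{-3/2}+N^{-1}))$. There are $O(k)$ orthogonal increments, and $\theta_{qt}^2=O(k^{-2})$. So the final measures satisfy
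\[
\E\|V(\nu_q)-V(\pi)\|^2=O\big(L^2(k^{-3/2}+N^{-1})\big).
\]
By Markov's inequality, an abort has probability $O(L^7k^{-1/2}+L^7e^{-\eta L})$. This is $o(1)$ because $k\ge L^{15}$.
\end{proof}

\subsection{Almost all of the mass is active}

The next lemma is where the sharp constant enters.

\begin{lemma}\label{lem:active}
Fix a draw in stage $t$ and an index $q>t$. Let $\iota$ be the $\nu_q$-mass of the points that are not active for $q$ at this draw, with $\iota=0$ after an abort. Then $\E\iota=O(L^{-3})$.
\end{lemma}
\begin{proof}
Suppose that $\omega$ violates the second condition in \eqref{eq:active}. Since $RKR\preceq R$, Lemma~\ref{lem:balanced} gives $\ip{R(K_t-K)R}{a_\omega a_\omega^\top}>\eta d$. By Lemma~\ref{lem:spread}(b) for the family $(v_j)$ and by \eqref{eq:Kt}, the mass of such points is at most
\[
O\Big(\frac1k\Big)\frac{\|R\|^4\|K_t-K\|_F^2}{(\eta d)^2}=O\Big(\frac{d^2}{k^2L^5}\Big)=O(L^{-3}).
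\]

For the first condition, let $W(\omega)=\nu_q(\omega)/\pi(\omega)$. An update in stage $s$ multiplies $W(\omega)$ by $1+y$, where $y=o(1)$ and $\E_hy=0$. As $\omega$ is active when it is updated,
\[
\E_hy^2\le\theta_{qs}^2\,a_\omega^\top RK_sRa_\omega\le\theta_{qs}^2(1+2\eta)d .
\]
For small $|y|$ we have $(1+y)^{1+\eta}\le1+(1+\eta)y+\frac12\eta(1+2\eta)y^2$. So at every point of the process
\[
\E W(\omega)^{1+\eta}\le\exp\Big(\eta(1+2\eta)^2\frac{d\|C_q\|^2}{2k_q}\Big)\le\exp\Big(\eta L\frac{(1+2\eta)^2}{1+10\eta}\Big)\le e^{\eta(1-3\eta)L},
\]
where we used \eqref{eq:r}, $d\le\rho kL$ and $\eta\le1/12$. The mass of the points with $W(\omega)>e^{(1-2\eta)L}$ is at most $e^{-\eta(1-2\eta)L}\sum_\omega\pi(\omega)W(\omega)^{1+\eta}$. Its expectation is therefore at most $e^{-\eta^2L}$.
\end{proof}

\subsection{The mean follows the draws}

A draw $h$ in stage $t$ changes $\mu(\nu_q)$ by $\theta_{qt}(Y_h-\E_hY_h)$, where $Y_h=\sum_\omega\nu(\omega)f_h(\omega)a_\omega$ and $\nu$ is the active part of $\nu_q$.

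\begin{lemma}\label{lem:mean}
For large $L$, every draw and every $q$ satisfy $\E\|Y_h-a_h\|^2\le\eta$, where the difference counts as zero after an abort.
\end{lemma}
\begin{proof}
Since $KR=I-\lambda R$, the bound \eqref{eq:trunc} gives
\[
Y_h-a_h=(K(\nu)-K)Ra_h-\lambda Ra_h+y,\qquad \|y\|=O(kL/N)=o(1).
\]
Apply the abort rule to $\nu_q$, and \eqref{eq:op} to its inactive part. This yields $\|K(\nu)-K\|_F^2=O((L^{-5}+\iota)/k)$, and so
\[
\E_h\|(K(\nu)-K)Ra_h\|^2\le\|K(\nu)-K\|_F^2\,\|RK_tR\|=O(L^{-3}+L^2\iota).
\]
This has expectation $o(1)$ by Lemma~\ref{lem:active}. Next, $\lambda^2z/(z+\lambda)^2\le\lambda/4$ for $z\ge0$, and $\|\lambda R\|\le1$. Hence by \eqref{eq:Kt},
\[
\E_h\|\lambda Ra_h\|^2=\lambda^2\tr(RK_tR)\le\frac{d\lambda}4+\sqrt d\,\|K_t-K\|_F=\frac\eta4+o(1).
\]
Altogether, $\E\|Y_h-a_h\|^2\le3\eta/4+o(1)$.
\end{proof}

\subsection{Putting the pieces together}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
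If the process does not abort, define
\[
u_t=\frac1{\sqrt{k_t}}\sum_{h\text{ drawn in stage }t}e_h,\qquad w_t=\sqrt{k_t}\sum_\omega P_t(\omega)e_\omega .
\]
Then $Aw_t=\sqrt{k_t}\,\mu_t$ and $\xi_t=k_t^{-1/2}\sum_h(a_h-\mu_t)$. Property (ii) holds because $P_1=\pi$ and $\|w_t\|_\infty\le\sqrt{k_t}/N$.

\emph{Property (i).} The expected number of pairs of draws that use the same column, with either sign, is $O(k^2/N)=o(k)$. So with probability $1-o(1)$ there are $o(k)$ such pairs, and then (i) holds.

\emph{Property (iii).} Condition on the history up to the start of stage $t$, and think of its $k_t$ draws as made in advance. The vectors $y_h=a_h-\mu_t$ are independent, centered and of length $O(1)$, and their covariance is at most $K_t$. We have
\[
\|\xi_t\|^2=\frac1{k_t}\sum_h\|y_h\|^2+\frac1{k_t}\sum_{h\ne h'}\ip{y_h}{y_{h'}},
\]
where the last sum is over pairs of distinct draws. The first term has variance $O(1/k)$. Its mean is $\tr K_t-\|\mu_t\|^2=c_A+o(1)$, by \eqref{eq:Kt} and $\|\mu_t\|^2\le\|K_t\|=O(1/k)$. The second term has second moment at most $2\|K_t\|_F^2=O(1/k)$. For $s<t$, the conditional second moment of $\ip{\xi_s}{\xi_t}$ is at most $\|K_t\|\|\xi_s\|^2=O(\|\xi_s\|^2/k)$. By Chebyshev's inequality, (iii) fails with probability $o(1)$.

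\emph{Property (iv).} Let
\[
\zeta_q'=\sqrt{k_q}\sum_{t<q}\ \sum_{h\text{ drawn in stage }t}\theta_{qt}\big((Y_h-a_h)-\E_h(Y_h-a_h)\big).
\]
The summands are martingale differences, so Lemma~\ref{lem:mean} gives $\E\|\zeta_q'\|^2\le\eta\|C_q\|^2$. With probability at least $1/2$ we thus have $\sum_q\|\zeta_q'\|^2\le2\eta\|C\|_F^2$. If there is no abort, adding up the increments of $\mu(\nu_q)$ from $\mu(\pi)=0$ gives
\[
Z(\nu_q)\,Aw_q=\sqrt{k_q}\,\mu(\nu_q)=\sum_{t<q}C_{qt}\xi_t+\zeta_q' .
\]
On the events above, the right-hand side has length $O(1)$ and $Z(\nu_q)=1+o(1)$. So (iv) holds with $\|\zeta_q-\zeta_q'\|=o(1)$.

By Lemma~\ref{lem:abort}, all four properties hold together with probability at least $1/2-o(1)$.
\end{proof}

\section{The Sharp Threshold}\label{sec:sharp}

\subsection{Proof of Theorem~\ref{thm:sharp}}

Let $d=m$ in the real case and $d=2m$ in the complex case. We must show that the least possible $d$ is $(2+o(1))kL/\psi(\delta)$.

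\begin{proof}[Lower bound]
Fix $\rho<2/\psi(\delta)$, and suppose that for arbitrarily large $L$ there is a $(k,\delta)$-RIP matrix $A\in\R^{d\times n}$ with $d\le\rho kL$ and $k\ge L^{15}$. It is $(k,2)$-bounded. Since $\Lambda(g_\pm)<2/\rho$, we can fix $0<g_1<g_-$ and $g_2>g_+$ with $\Lambda(g_1),\Lambda(g_2)<2/\rho$.

Let $g\in\{g_1,g_2\}$, and take $T,C,x$ from Lemma~\ref{lem:tri} with $\|C\|_F^2<2/\rho$. For all small enough $\eta$ there are $r_t>0$ that satisfy \eqref{eq:r} and $\sum_tr_t<1$. Apply Lemma~\ref{lem:main} and put $z=\sum_tx_tu_t$. By (i), $z$ is $k$-sparse for large $L$, and $\|z\|=1+o(1)$. By (iv),
\[
Az=\sum_tx_t(\xi_t+Aw_t)=\sum_s\big((I+C)^\top x\big)_s\,\xi_s+\sum_tx_t\zeta_t .
\]
By (iii), the first sum has squared length $c_Ag+o(1)$. The second has length at most $\sqrt{2\eta}\,\|C\|_F+o(1)$. Hence
\[
\left|\frac{\|Az\|}{\|z\|}-\sqrt{c_Ag}\right|\le2\sqrt{\eta/\rho}+o(1).
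\]
Use the same $\eta$ for $g_1$ and $g_2$, so that $c_A$ is the same for both. It lies in $[1-\delta,1+\delta]$. For small $\eta$ and large $L$, the two values of $\|Az\|^2/\|z\|^2$ therefore have a ratio as close as we wish to
\[
\frac{g_2}{g_1}>\frac{g_+}{g_-}=\frac{1+\delta}{1-\delta}.
\]
This contradicts the RIP.
\end{proof}

\begin{proof}[Upper bound]
This is the usual net argument~\cite{BDDW}, with the constants kept. Fix $\rho>2/\psi(\delta)$ and let $d\ge\rho kL$. Choose $\delta'<\delta$ with $\alpha(1-\delta')<1<\alpha(1+\delta')$ and $\Lambda(\alpha(1\pm\delta'))\ge2(1+\kappa)/\rho$ for some $\kappa>0$. Choose $\gamma\in(0,1/2)$ with $\delta'/(1-2\gamma)\le\delta$.

Let $A$ have independent Gaussian entries over $\F$ of variance $1/m$. For a unit vector $x$, the variable $d\|Ax\|^2$ is chi-squared with $d$ degrees of freedom. By the Chernoff bound, $\|Ax\|^2$ exceeds $g>1$, or falls below $g<1$, with probability at most $e^{-d\Lambda(g)/2}$. Thus
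\[
\Pr\big[\,\big|\|Ax\|^2/\alpha-1\big|>\delta'\,\big]\le2e^{-(1+\kappa)kL}.
\]
For each support $S$ of size $k$, take a $\gamma$-net of the unit sphere of $\F^S$. These nets have at most $(en/k)^k(3/\gamma)^{2k}=e^{(1+o(1))kL}$ points in total. So with probability $1-o(1)$ no net point is bad. The norm of a Hermitian matrix is at most $(1-2\gamma)^{-1}$ times the largest absolute value of its quadratic form on a $\gamma$-net. Hence $A/\sqrt\alpha$ is $(k,\delta)$-RIP.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:recovery}}

\begin{proof}
Take any $x$ and let $\Delta=\|Ax\|$. The input $(0,\Delta)$ is consistent with both signals $0$ and $x$. Applying \eqref{eq:l1l1} to each and adding gives $\|x\|_1\le(1+\eps)\|x_{-k}\|_1+2D\sqrt k\,\|Ax\|$. So for every $S$ with $|S|\le k$,
\begin{equation}\label{eq:nsp}
\|x_S\|_1\le\eps\|x_{S^c}\|_1+2D\sqrt k\,\|Ax\| .
\end{equation}

Suppose that $m\le\rho kL$ for a fixed $\rho<2/\eps^2$ and arbitrarily large $L$. Apply Lemma~\ref{lem:main} with $T=2$, $C_{21}=1$, $r_1=1$ and $r_2=(1+10\eta)\rho/2$. Put $x=u_1-w_2$, and let $S$ be the support of $u_1$. By (i) and (ii),
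\[
\|x_S\|_1\ge(1-o(1))\sqrt k,\qquad \|x_{S^c}\|_1\le\sqrt{k_2}.
\]
Since $w_1=0$ we have $\xi_1=Au_1$, so (iv) gives $\|Ax\|=\|\zeta_2\|\le\sqrt{2\eta}+o(1)$. Now \eqref{eq:nsp} implies
\[
1\le\eps\sqrt{(1+10\eta)\rho/2}+2D\sqrt{2\eta}+o(1),
\]
which is false for small $\eta$ and large $L$.
\end{proof}

\section{A Lower Bound for All Parameters}\label{sec:order}

This section proves Theorem~\ref{thm:order}. Let $A\in\R^{d\times n}$ be $(k,\delta)$-RIP with $\delta\le1/2$. We may assume that $d\le n/32$. Put $G=A^\top A$, $E=G-I$ and $s=\lfloor k/2\rfloor\ge k/3$. Every $k\times k$ principal submatrix of $E$ has norm at most $\delta$, so
\begin{equation}\label{eq:block}
\|(Ex)_S\|\le\delta\|x\|\qquad\text{whenever $x$ is $s$-sparse and }|S|\le s .
\end{equation}

We begin with two classical bounds. First, $\|G\|_F^2\ge(\tr G)^2/d\ge n^2/(4d)$, so $\|E\|_F\ge n/(4\sqrt d)$. Some column of $E$ then has $s$ entries whose squares add up to at least $s/(16d)$. By \eqref{eq:block}, $d\ge k/(48\delta^2)$. This proves the theorem when $L$ is bounded, so from now on $L$ exceeds a large absolute constant. Second, the columns of $A$ have length at most $\sqrt{3/2}$ and pairwise distances at least $1$. Comparing volumes gives $n\le4^d$, and so $d\ge L/2$.

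Let $\ell=\max\{k,\ln(1/\delta)\}$, and suppose for contradiction that
\begin{equation}\label{eq:small}
d\le c\,\delta^{-2}k^2L/\ell
\end{equation}
for a sufficiently small absolute constant $c$. Set
\[
\gamma=\frac1{10},\qquad p=\max\{1,\lfloor\gamma L/\ell\rfloor\},\qquad \tau=\frac\delta{\sqrt s},\qquad b=\sqrt{\frac p{44d}} .
\]
Note that $\gamma L/(2\ell)\le p\le d$. Let $E'$ be the matrix $E$ with its diagonal, and all entries larger than $\tau$ in magnitude, replaced by zero.

\subsection{Moments of the inner products}

Call row $j$ \emph{good} if $\frac1n\sum_i|E'_{ji}|^{2p}\ge b^{2p}/2$.

\begin{lemma}\label{lem:good}
We have $(\tau/b)^{2p}\le e^{\gamma L}$, and at least $ne^{-\gamma L}/2$ rows are good.
\end{lemma}
\begin{proof}
By \eqref{eq:small}, $\tau^2/b^2\le132\,c\,kL/(\ell p)$. If $p=1$, this is at most $\gamma L\le e^{\gamma L}$. If $p\ge2$, it is at most $k$, and $k^p\le e^{\ell p}\le e^{\gamma L}$. This proves the first claim.

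The entrywise $p$-th power of $G$ is positive semidefinite, has trace at least $2^{-p}n$, and has rank at most $D_p=\binom{d+p-1}p\le(2ed/p)^p$. Hence $\sum_{i,j}G_{ij}^{2p}\ge4^{-p}n^2/D_p$. By \eqref{eq:block}, each row has fewer than $s$ off-diagonal entries exceeding $\tau$ in magnitude, and their squares add up to at most $\delta^2$. So the positions zeroed in $E'$ contribute at most $n((3/2)^{2p}+\delta^{2p})\le4^pn$ to this sum.

We claim that $16^pD_p\le n/2$. For $p=1$ this is the assumption $d\le n/32$. For $p\ge2$, \eqref{eq:small} gives $d/p\le\delta^{-2}k^2$, so
\[
16^pD_p\le(32e\,\delta^{-2}k^2)^p\le e^{7\ell p}\le e^{7\gamma L}\le n/2 .
\]
It follows that $n^{-2}\sum_{i,j}|E'_{ij}|^{2p}\ge4^{-p}/(2D_p)\ge b^{2p}$. The average over any one row is at most $\tau^{2p}$, so at least a fraction $(b/\tau)^{2p}/2$ of the rows are good.
\end{proof}

\subsection{A change of measure}

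Let $P$ be the uniform distribution on pairs $(i,\sigma)\in\{1,\dots,n\}\times\{\pm1\}$, and let $\KL$ denote relative entropy.

\begin{lemma}\label{lem:tilt}
For each good row $j$ there is a distribution $Q$ on these pairs with
\[
s\,\E_Q[\sigma E'_{ji}]\ge10\delta,\qquad s\KL(Q\|P)\le\gamma L,\qquad Q\le5e^{\gamma L}P .
\]
\end{lemma}
\begin{proof}
Write $f_i=E'_{ji}$ and $r=(\E_P|f_i|^{2p})^{1/(2p)}$, so that $r^{2p}\ge b^{2p}/2$ and $r\ge b/\sqrt2$.

\emph{Case $k\le\gamma L$.} Here $pk\le\gamma L$. Let $Q_1$ have density $2(|f_i|/r)^{2p}\,\mathbf 1[\sigma f_i>0]$ with respect to $P$, and put $\theta=r/\E_{Q_1}|f_i|$. By monotonicity of moments, $\theta\le1$. By Jensen's inequality, $\KL(Q_1\|P)\le\ln2+2p\ln(1/\theta)$. Take $Q=(1-\theta)P+\theta Q_1$. Convexity gives $\KL(Q\|P)\le\ln2+2p/e\le2p$, and $2ps\le\gamma L$. The mean of $\sigma f_i$ under $Q$ is $r$. By \eqref{eq:small} and $p\ge\gamma L/(2\ell)$,
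\[
sr\ge\frac k3\sqrt{\frac p{88d}}\ge\frac\delta3\sqrt{\frac\gamma{176c}}\ge10\delta .
\]
The density of $Q$ is at most $1+4(\tau/b)^{2p}\le5e^{\gamma L}$.

\emph{Case $k>\gamma L$.} Here $p=1$. Put $\theta=\sqrt{\gamma L/k}\le1$, and let $Q$ have density
\[
1+\frac\theta r\big(\sigma f_i+|f_i|-\E_P|f_i|\big).
\]
This is nonnegative because $\E_P|f_i|\le r$, and it is at most $1+2\tau/r\le5e^{\gamma L}$. Its variance under $P$ is at most $2\theta^2$, so $s\KL(Q\|P)\le2s\theta^2\le\gamma L$. The mean of $\sigma f_i$ is $\theta r$. Since $d\le c\delta^{-2}kL$,
\[
s\theta r\ge\frac13\sqrt{\frac{\gamma kL}{88d}}\ge\frac\delta3\sqrt{\frac\gamma{88c}}\ge10\delta .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:order}}

\begin{proof}
Draw $s$ independent pairs $(i_l,\sigma_l)$ and let $x=\sum_l\sigma_le_{i_l}$. Fix a good row $j$, and consider the event
\[
\mathcal E=\{(E'x)_j>5\delta\ \text{ and }\ \|x\|^2\le16s\}.
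\]
First let the pairs be drawn from the distribution $Q$ of Lemma~\ref{lem:tilt}. Then $(E'x)_j$ has mean at least $10\delta$ and variance at most $s\tau^2=\delta^2$. Each index has probability at most $5e^{\gamma L}/n\le1/s$, so $\E\|x\|^2\le2s$. The inequalities of Chebyshev and Markov give $Q^s(\mathcal E)\ge1/2$. By the data processing inequality,
\[
\gamma L\ge\KL(Q^s\|P^s)\ge Q^s(\mathcal E)\ln\frac1{P^s(\mathcal E)}-\ln2,
\]
and so $P^s(\mathcal E)\ge e^{-2\gamma L}/4$.

Now let the pairs be drawn from $P$. Flip the sign $\sigma_l$ for every $l$ with $E'_{ji_l}=0$. This preserves $P^s$, $\|x\|$ and $(E'x)_j$, and it negates $((E-E')x)_j$. Therefore
\[
P^s\big[(Ex)_j>5\delta\ \text{ and }\ \|x\|^2\le16s\big]\ge e^{-2\gamma L}/8 .
\]
By Lemma~\ref{lem:good}, the expected number of rows $j$ for which this event holds is at least $ne^{-3\gamma L}/16=ke^{0.7L}/16\ge s$. So there are an $s$-sparse $x$ with $\|x\|\le4\sqrt s$ and a set $S$ of $s$ rows with $\|(Ex)_S\|>5\delta\sqrt s$. This contradicts \eqref{eq:block}. Hence \eqref{eq:small} is false, and the theorem follows because $k/\ell=\min\{1,k/\ln(1/\delta)\}$.
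\end{proof}

\section{Open Problems and Future Direction}

When $k<\ln(1/\delta)$ and $n$ is superpolynomial in $1/\delta$, Theorem~\ref{thm:order} is within a factor $\ln(1/\delta)/k$ of the Gaussian bound. At $k=2$ this is the gap for incoherent matrices from which we started, and it is still open. We have not optimized the exponent $15$ in Theorem~\ref{thm:sharp}, and it would be interesting to know how small $k$ can be before the Gaussian constant stops being optimal. We also do not know whether Theorem~\ref{thm:recovery} holds for schemes that need not tolerate noise. Finally, Theorem~\ref{thm:sharp} sets an exact target for Fourier sampling: is there a set of $(1+o(1))kL/\psi(\delta)$ weighted rows of the DFT that is $(k,\delta)$-RIP?

\begin{thebibliography}{99}\small

\bibitem{Alon} N.~Alon. Perturbed identity matrices have high rank: proof and applications. \emph{Combin. Probab. Comput.} 18, 2009.

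\bibitem{BDDW} R.~Baraniuk, M.~Davenport, R.~DeVore and M.~Wakin. A simple proof of the restricted isometry property for random matrices. \emph{Constr. Approx.} 28, 2008.

\bibitem{BCT} J.~Blanchard, C.~Cartis and J.~Tanner. Compressed sensing: how sharp is the restricted isometry property? \emph{SIAM Review} 53, 2011.

\bibitem{BGK} M.~Burr, S.~Gao and F.~Knoll. Optimal bounds for Johnson--Lindenstrauss transformations. \emph{J. Mach. Learn. Res.} 19, 2018.

\bibitem{BIK} W.~Burstein, A.~Iosevich and B.~Krause. Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568, 2026.

\bibitem{CT} E.~Cand\`es and T.~Tao. Decoding by linear programming. \emph{IEEE Trans. Inform. Theory} 51, 2005.

\bibitem{CE} Y.~Chen and R.~Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. \emph{FOCS}, 2022.

\bibitem{DeVore} R.~DeVore. Deterministic constructions of compressed sensing matrices. \emph{J. Complexity} 23, 2007.

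\bibitem{Eldan} R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23, 2013.

\bibitem{ES} P.~Erd\H{o}s and J.~Spencer. Imbalances in $k$-colorations. \emph{Networks} 1, 1971/72.

\bibitem{FPRU} S.~Foucart, A.~Pajor, H.~Rauhut and T.~Ullrich. The Gelfand widths of $\ell_p$-balls for $0<p\le1$. \emph{J. Complexity} 26, 2010.

\bibitem{FR} S.~Foucart and H.~Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem{GL} D.~Gamarnik and Q.~Li. Finding a large submatrix of a Gaussian random matrix. \emph{Ann. Statist.} 46, 2018.

\bibitem{GG} A.~Garnaev and E.~Gluskin. On widths of the Euclidean ball. \emph{Soviet Math. Dokl.} 30, 1984.

\bibitem{Horn} A.~Horn. On the eigenvalues of a matrix with prescribed singular values. \emph{Proc. Amer. Math. Soc.} 5, 1954.

\bibitem{KW} J.~Kiefer and J.~Wolfowitz. The equivalence of two extremum problems. \emph{Canad. J. Math.} 12, 1960.

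\bibitem{KM} C.~K\"ummerle and D.~G.~Mixon. Explicit restricted isometries with $k=m^{2/3-o(1)}$. arXiv:2611.14475, 2026.

\bibitem{LarsenNelson} K.~G.~Larsen and J.~Nelson. Optimality of the Johnson--Lindenstrauss lemma. \emph{FOCS}, 2017.

\bibitem{LN} Y.~Li and V.~Nakos. Deterministic sparse Fourier transform with an $\ell_\infty$ guarantee. \emph{ICALP}, 2020. arXiv:1903.00995.

\bibitem{NNW} J.~Nelson, H.~L.~Nguyen and D.~P.~Woodruff. On deterministic sketching and streaming for sparse recovery and norm estimation. \emph{Linear Algebra Appl.} 441, 2014. arXiv:1206.5725.

\bibitem{Subag} E.~Subag. Following the ground states of full-RSB spherical spin glasses. \emph{Comm. Pure Appl. Math.} 74, 2021.

\bibitem{Welch} L.~Welch. Lower bounds on the maximum cross correlation of signals. \emph{IEEE Trans. Inform. Theory} 20, 1974.

\end{thebibliography}

\end{document}
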